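# Sharp last-iterate exponents for parallel LQP alternating direction methods with the optimal step size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the last iterate of the parallel logarithmic-quadratic proximal alternating direction method when its correction uses the optimal step size. The problem is a two-block monotone variational inequality, and rates are worst cases over the data, the proximal matrices and the dimension. If the correction is a plain relaxation with factor $\gamma\in(0,2)$, the residual after $t$ iterations is $O(t^{-1/4-\epsilon})$, where $\epsilon>0$ depends only on $\gamma$. The exponent $1/4$ is sharp as $\gamma\to2$. If the correction contains a projection, as in the method of Bnouhachem and Hamdi, the rate remains polynomial. Its exponent, however, tends to zero as the total relaxation factor tends to $2$, for every combination of the two descent directions. In both cases the exponent is smaller than $1/2$ once the total relaxation factor exceeds $2-\sqrt2$. The lower bounds use Lipschitz monotone operators, small proximal matrices, and a dimension that grows with $t$.

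**Key words.** Variational inequalities; logarithmic-quadratic proximal method; alternating direction method; optimal step size; last-iterate rate.

**AMS Subject Classification:** 49J40, 65K15, 90C33.

## 1 Introduction

Let $A\in\mathbb R^{l\times n}$, $B\in\mathbb R^{l\times m}$ and $b\in\mathbb R^l$. We consider the structured variational inequality (SVI) of finding $w\in\mathcal W=\mathbb R^n_+\times\mathbb R^m_+\times\mathbb R^l$ such that

$$(w'-w)^\top Q(w)\ge0\quad\forall w'\in\mathcal W,\qquad w=\begin{pmatrix}x\\y\\\lambda\end{pmatrix},\quad Q(w)=\begin{pmatrix}f(x)-A^\top\lambda\\ g(y)-B^\top\lambda\\ Ax+By-b\end{pmatrix}.\tag{1.1}$$

It includes separable convex programs and capacitated traffic equilibria.

The logarithmic-quadratic proximal (LQP) regularization [1] turns the subproblems of the alternating direction method into nonlinear equations [16]. Bnouhachem and Hamdi [3, 4] solve the two subproblems in parallel and then correct the result along a descent direction. As in [8, 10], the length of the correction is the *optimal step size*, which maximizes a lower bound on the progress toward the solution set. In [4] the direction combines two known directions, and the experiments use relaxation factors as large as $1.98$.

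The rate proved in [4] concerns an average of the iterates; see [15] for the sequential method. Nonergodic rates for parallel schemes are given in [7, 9, 12]. The usual proof shows that the residual is monotone, and this needs small steps or large proximal terms. It gives the residual rate $O(t^{-1/2})$. We know of no published result that determines the last-iterate exponent when the optimal step is used without these restrictions.

We show that the optimal step loses the rate $t^{-1/2}$, and we determine how much can be lost. The infimum of the worst-case exponent over all relaxation factors is exactly $1/4$ for the correction without projection. For the projected correction of [4] it is exactly $0$, whichever combination of directions is used.

The bound $1/4$ comes from a special feature of the parallel scheme. The coupling error is a discrete derivative of the constraint violation, so it can be summed by parts. The squared distances between iterates then satisfy a discrete heat inequality with an absorbing boundary. The projection destroys this structure.

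Two-index recursions for distances between iterates, and their link with Bernoulli sums, come from the analysis of Krasnosel'skiĭ–Mann iterations [2, 6]. Comparing the last iterate with averages of recent iterates is an idea of Shamir and Zhang [14]. Building an operator from finite data is standard in performance estimation [13]. An exponent $1/4$ also occurs for the Polyak step in the subgradient method [17], which is a different setting.

## 2 The method and the main result

**Assumption A.** $f$ and $g$ are continuous and monotone on $\mathbb R^n_+$ and $\mathbb R^m_+$.

**Assumption B.** SVI has a solution $w^*$.

Let $H$ be symmetric positive definite, let $R$ and $S$ be positive diagonal matrices, and let $\mu\in[0,1)$. Put

$$G=\operatorname{diag}\big((1+\mu)R+A^\top HA,\ (1+\mu)S+B^\top HB,\ H^{-1}\big),\qquad Jw=(0,0,H(Ax+By)).$$

In Sections 2–4, $\langle w,w'\rangle=w^\top Gw'$, and $\|\cdot\|$ and $P_{\mathcal W}$ are the associated norm and projection. Define

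$$\varphi(w)=\|w\|^2+\langle w,Jw\rangle-\mu(x^\top Rx+y^\top Sy).$$

**Algorithm 2.1.**

**Step 0.** Choose $\gamma\in(0,2)$, $\sigma\in(0,1)$, $\theta\in[0,1]$, and $w^0$ with $x^0>0$, $y^0>0$.

**Step 1.** *Prediction step.* Find $\tilde x^k\ge0$ and $\tilde y^k\ge0$ such that the vectors

$$\begin{aligned}\pi^x&=f(\tilde x^k)-A^\top[\lambda^k-H(A\tilde x^k+By^k-b)]+R[\tilde x^k-(1-\mu)x^k],\\ \pi^y&=g(\tilde y^k)-B^\top[\lambda^k-H(Ax^k+B\tilde y^k-b)]+S[\tilde y^k-(1-\mu)y^k]\end{aligned}$$

are nonnegative and satisfy $\pi^x_j\tilde x^k_j=\mu R_{jj}(x^k_j)^2$ and $\pi^y_j\tilde y^k_j=\mu S_{jj}(y^k_j)^2$ for all $j$. Set $\tilde\lambda^k=\lambda^k-H(A\tilde x^k+B\tilde y^k-b)$.

**Step 2.** *Optimal step size.* Set

$$e_k=w^k-\tilde w^k,\qquad r_k=\|e_k\|,\qquad \hat w^k=\tilde w^k-Je_k,\qquad \alpha_k=\varphi(e_k)/r_k^2,$$

with $\alpha_k=1$ if $e_k=0$.

**Step 3.** *Correction step.* Use, throughout the run, one of

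$$w^{k+1}=w^k-\gamma\alpha_ke_k,\tag{I}$$

$$w^{k+1}=(1-\sigma)w^k+\sigma P_{\mathcal W}\big[w^k-\gamma\alpha_k\big(\theta G^{-1}Q(\hat w^k)+(1-\theta)e_k\big)\big].\tag{II}$$

**Remark 2.1** For $\mu>0$ and positive $x^k,y^k$, Step 1 is the LQP system of [4]. In the form above it has a unique solution for every $w^k$. Indeed, each block is an inclusion for a continuous strongly monotone map plus the subdifferential of a weighted logarithmic barrier on the orthant. Thus (I) is well defined even if $w^k$ leaves $\mathcal W$.

Correction (II) is the method of [4], with $\theta=\beta_1/(\beta_1+\beta_2)$ in the notation there, and with the $G$-projection that its convergence proof uses. The stopping test of [4] measures $e_k$.

We set $\sigma=1$ in (I) and call $\Gamma=\sigma\gamma$ the *total relaxation factor*. For fixed $\mu,\gamma,\sigma,\theta$, let $\mathcal R(t)$ be the supremum of $r_t/\|w^0-w^*\|$ over all dimensions, problems, matrices $H,R,S$ and starting points. The *last-iterate exponent* is

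$$\mathcal E=\sup\{a:\ \mathcal R(t)=O(t^{-a})\}.$$

**Theorem 2.1** *Under Assumptions A and B, the following hold for every $\mu\in[0,1)$ and $\theta\in[0,1]$.*

*(a) For correction (I), $\mathcal E>1/4$ for all $\gamma\in(0,2)$, and $\mathcal E\to1/4$ as $\gamma\to2$.*

*(b) For correction (II), $\mathcal E>0$ for all $\gamma\in(0,2)$ and $\sigma\in(0,1)$, and $\mathcal E\to0$ as $\Gamma\to2$.*

*(c) For both corrections, $\mathcal E<1/2$ whenever $\Gamma>2-\sqrt2$.*

The theorem follows from Theorems 4.1, 4.2, 5.1 and 5.2.

## 3 Basic results

The first two lemmas are versions of the estimates in [4]. We prove them in the form needed here.

**Lemma 3.1** *We have $\|J\|\le\sqrt2$ and*

$$(1-1/\sqrt2)\|w\|^2\le\varphi(w)\le(1+1/\sqrt2)\|w\|^2.\tag{3.1}$$

*Moreover, $Q(\hat w^k)=Ge_k+\nu_k$, where $\nu_k=(\nu^x,\nu^y,0)\ge0$ and*

$$\nu^x_j\tilde x^k_j=\mu R_{jj}(x^k_j-\tilde x^k_j)^2,\qquad \nu^y_j\tilde y^k_j=\mu S_{jj}(y^k_j-\tilde y^k_j)^2.\tag{3.2}$$

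*Consequently $Q(\hat w^k)^\top\hat w^k=\langle e_k,w^k\rangle-\varphi(e_k)$.*

**Proof:** The first assertions follow from $\|Ax+By\|_H^2\le2\|Ax\|_H^2+2\|By\|_H^2$, the Cauchy–Schwarz inequality and $1/(1+\mu)\ge1/2$.

Since $\hat\lambda^k=\lambda^k-H(Ax^k+By^k-b)$, Step 1 gives $\nu^x=\pi^x-\mu R(2x^k-\tilde x^k)$, and hence (3.2). If $\tilde x_j^k>0$, then $\nu_j^x\ge0$ by (3.2). Otherwise $\mu x_j^k=0$ and $\nu^x_j=\pi^x_j\ge0$. The same argument applies to $y$. The last identity follows from $\hat w^k=w^k-e_k-Je_k$. □

Write both corrections as $w^{k+1}=w^k-s_kv_k$, where $s_k=\Gamma\alpha_k\in[\Gamma/4,4]$. In (I), $v_k=e_k$. Put

$$\bar w^k=\tfrac12(w^k+w^{k+1}),\qquad q_k=r_k^2+\|v_k\|^2,\qquad \delta=\gamma(2-\gamma)/48.$$

**Lemma 3.2** *For all $i,j,k\ge0$,*

$$\langle v_i,\bar w^i-\hat w^j\rangle+\langle v_j,\bar w^j-\hat w^i\rangle\ge\delta(q_i+q_j),\tag{3.3}$$

$$\|w^{k+1}-w^*\|^2\le\|w^k-w^*\|^2-2\delta s_kq_k.\tag{3.4}$$

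**Proof:** Drop the index $k$, and let $a=\gamma\alpha$ and $z\in\mathcal W$. In (II), the point $w-av$ is a projection onto the cone $\mathcal W$. Hence $v-e-\theta G^{-1}\nu$ lies in the polar cone and is orthogonal to $w-av$. It follows that

$$\langle v,z\rangle\le Q(\hat w)^\top z,\qquad \langle v-e,w-av\rangle\ge0.$$

Both inequalities also hold in (I). Using $s\le a$ and Lemma 3.1, we get

$$\begin{aligned}\langle v,\bar w-z\rangle-Q(\hat w)^\top(\hat w-z)&\ge a\langle v-e,v\rangle-\tfrac a2\|v\|^2+\varphi(e)\\&=\tfrac a2\|v-e\|^2+(1-\tfrac\gamma2)\alpha r^2\ \ge\ \delta q.\end{aligned}$$

Apply this at step $i$ with $z=\hat w^j$ and at step $j$ with $z=\hat w^i$. The monotonicity of $Q$ gives (3.3). The choice $z=w^*$ gives (3.4). □

**Remark 3.1** Suppose that $\gamma\alpha_k$ in (I) is replaced by a constant $s<2-\sqrt2$, and let $\Delta$ denote the change from $k$ to $k+1$. By (3.2) and the arithmetic–geometric mean inequality,

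$$\Delta\nu^\top\Delta\hat w\le\mu(\|\Delta e^x\|_R^2+\|\Delta e^y\|_S^2).$$

Monotonicity of $Q$ then gives $-s\langle\Delta e,e_k\rangle\ge\varphi(\Delta e)$, so $r_{k+1}\le r_k$ by (3.1). The proof of (3.4) still applies, and $r_t=O(t^{-1/2})$. This is the familiar argument for constant steps; compare [9].

## 4 Convergence rate of the last iterate

In this section $d_0=\|w^0-w^*\|$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\gamma$ and $\sigma$.

### 4.1 The correction without projection

**Lemma 4.1** *For correction (I) and any $w^0$, we have $\|w^i-w^0\|\le Cir_0$ and $r_i\le C(i+1)r_0$.*

**Proof:** Let $a_i=\|w^i-\hat w^0\|$, and note that $\|w^i-\hat w^i\|\le3r_i$. By (3.3) with $j=0$,

$$\frac{a_{i+1}^2-a_i^2}{2s_i}\le r_0(a_i+Cr_0+3r_i)-2\delta r_i^2\le r_0a_i+Cr_0^2.$$

Thus $a_{i+1}\le a_i+Cr_0$. Both assertions follow, since $r_i=\|w^{i+1}-w^i\|/s_i$. □

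**Theorem 4.1** *For correction (I) there are $p\in(1/2,1)$ and $C$, depending only on $\gamma$, such that*

$$r_t\le C\,r_j^{\,p}\,\|w^j-w^*\|^{1-p}\qquad(0\le j\le t).\tag{4.1}$$

*In particular, $r_t\le Cd_0(t+1)^{-p/2}$.*

**Proof:** By (3.4), some $j\le t$ has $r_j^2\le Cd_0^2/(t+1)$, so the second assertion follows from the first. In (4.1) we may assume $j=0$.

Let $T=t+1$, $p=1/2+\epsilon$ and $u_i=\sum_{k<i}s_k$. We shall choose a small $\epsilon>0$ and a large $\tau_*\ge64$. Until they are chosen, constants do not depend on them. If $u_T<\tau_*$, then (4.1) follows from Lemma 4.1 and $r_0\le Cd_0$, with a constant depending on $\tau_*$. So assume $u_T\ge\tau_*$.

*Step 1: an inequality for distances.* Write $\nabla a_k=(a_{k+1}-a_k)/s_k$. For two indices, write $\nabla_1$ and $\nabla_2$. Put

$$D_{ij}=\|w^i-w^j\|^2,\qquad \rho_k=(0,0,H(Ax^k+By^k-b)).$$

Since $\rho_k=(0,0,e_k^\lambda)+Je_k$, we have $\|\rho_k\|\le3r_k$. Also $Je_k=-\nabla\rho_k$, so $\|\rho_{k+1}\|\le Cr_k$ and $\hat w^k=w^k-e_k+\nabla\rho_k$. Finally,

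$$\nabla_1D_{ij}=-2\langle e_i,\bar w^i-w^j\rangle,\qquad \nabla_1\nabla_2D_{ij}=-2\langle e_i,e_j\rangle.$$

Thus (3.3) becomes

$$(\nabla_1+\nabla_2+2\nabla_1\nabla_2)D_{ij}+2\langle e_i,\nabla\rho_j\rangle+2\langle e_j,\nabla\rho_i\rangle+4\delta(r_i^2+r_j^2)\le0.\tag{4.2}$$

*Step 2: the weights.* Let $\zeta_k=1-s_k/2\in[-1,1]$. This number plays the role of a diffusion coefficient, and it may be negative. We therefore use a reflected clock:

$$\tau_T=\tau_*,\qquad \tau_k=\max\{\tau_*,\ \tau_{k+1}+s_k\zeta_k\}.$$

Then $|\nabla\tau_k|\le1$ and $-\nabla\tau_k=\zeta_k+\iota_k$. Here $\iota_k\ge0$, and $\iota_k>0$ only if $\tau_k=\tau_*$. Define

$$M(\tau,\ell)=\tau^{-p-1/2}Ye^{-Y^2/4},\qquad Y=\frac{|\ell|+4\sqrt{\tau_*}}{\sqrt\tau},\qquad M_{ij}=M(\tau_i+\tau_j,u_i-u_j).$$

For $\ell>0$, differentiation gives

$$M_\tau-M_{\ell\ell}=-\epsilon M/\tau,\qquad M_\tau=(Y^2/4-p-1)M/\tau.\tag{4.3}$$

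Fix $i,j$, and put $\tau=\tau_i+\tau_j$, $\ell=u_i-u_j$ and $X=|\ell|/\sqrt\tau$. Then $X\le Y\le X+3$. If $\tau_i$ or $\tau_j$ equals $\tau_*$, then $\tau\le2\tau_*+|\ell|$. In that case $Y^2\ge8$, and so $M_\tau\ge0$.

For $k$ between $i$ and $j$ we have $|2\tau_k-\tau|\le|\ell|$, whence $(1+X)^{-2}\le2\tau_k/\tau\le1+X$. Put

$$\Pi_k(\ell)=\tau_k^{-p-1/2}\big(1+|\ell|/\sqrt{\tau_k}\big)^{-4}.$$

The Gaussian factor in $M$ absorbs all powers of $1+X$. Hence, at all points within distance $16$ of $(\tau,\ell)$, and for every such $k$,

$$|\partial_\tau^a\partial_\ell^{a'}M|\le C(1+X)^{-8}\,\tau_k^{-a-a'/2}\,\Pi_k(\ell)\qquad(a+a'\le3).\tag{4.4}$$

Derivatives at $\ell=0$ are one-sided. Since $\gamma/4\le s_k\le4$, comparison with integrals gives

$$\sum_i\Pi_k(u_i-u_k)\le C\tau_k^{-p},\qquad \sum_{j\le k<i}(u_i-u_j)\Pi_k(u_i-u_j)\le C\tau_k^{1-p}.\tag{4.5}$$

We multiply (4.2) by $s_is_jM_{i+1,j+1}$ and sum over $0\le i,j<T$. Let $\Sigma=\sum_{k<T}\tau_k^{-p}r_k^2$.

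*Step 3: the terms containing $\delta$.* We have $\tau_k\le2u_T$. So for each $k<T$ there are at least $c\sqrt{\tau_k}$ indices $j<T$ with

$$\sqrt{\tau_k}\le|u_{j+1}-u_{k+1}|\le2\sqrt{\tau_k}.$$

For these indices, $M_{k+1,j+1}\ge c\tau_k^{-p-1/2}$. The terms containing $\delta$ therefore contribute at least $c\Sigma$.

*Step 4: the terms containing $\rho$.* Summation by parts gives

$$\sum_{j<T}s_jM_{i+1,j+1}\nabla\rho_j=M_{i+1,T}\rho_T-M_{i+1,1}\rho_0-\sum_{0<j<T}(M_{i+1,j+1}-M_{i+1,j})\rho_j.$$

Take the inner product with $s_ie_i$ and sum over $i$. Use (4.4) with $k=i$ and with $k=j$, and then (4.5). The last sum contributes at most $C\tau_*^{-1/2}\Sigma$ in absolute value. Each boundary term contributes, with $j=0$ or $j=t$, at most

$$Cr_j\Big(\sum_i\Pi_j(u_i-u_j)\Big)^{1/2}\Big(\sum_i\Pi_i(u_i-u_j)r_i^2\Big)^{1/2}\le C\tau_*^{-1/4}\Sigma.$$

*Step 5: the terms containing $D$.* Since $D$ is symmetric and $D_{ii}=0$, these terms equal $2\sum_{0\le j<i\le T}m_{ij}D_{ij}$ for certain coefficients $m_{ij}$. For $0<j<i<T$,

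$$\begin{aligned}m_{ij}&=2M_{ij}+(s_j-2)M_{i,j+1}+(s_i-2)M_{i+1,j}+(2-s_i-s_j)M_{i+1,j+1}\\&=s_is_j\big[-\nabla_1-\nabla_2+(2-s_i-s_j)\nabla_1\nabla_2\big]M_{ij}.\end{aligned}$$

All four points lie in the half-plane $\ell\ge0$, where $M$ is smooth. Taylor's formula and (4.4) give, for $j\le k<i$,

$$\frac{m_{ij}}{s_is_j}=(\zeta_i+\zeta_j)(M_\tau-M_{\ell\ell})+(\iota_i+\iota_j)M_\tau+O\big(\tau_k^{-3/2}\Pi_k(\ell)\big).$$

The middle term is nonnegative by Step 2. Hence (4.3) implies

$$m_{ij}\ge-C(\epsilon+\tau_*^{-1/2})\,\tau_k^{-1}\Pi_k(u_i-u_j)\qquad(j\le k<i).\tag{4.6}$$

This bound also holds for $i=T$ and $j>0$, where $m_{Tj}=2M_{Tj}+(s_j-2)M_{T,j+1}$. There are two cases.

- If $X\le\tau^{1/4}$, the first derivatives of $\log M$ are $O(\tau_*^{-1/4})$. Then $m_{Tj}\ge0$ for large $\tau_*$.
- If $X>\tau^{1/4}$, then $\tau_k\le(1+X)^5$, and (4.4) gives $|m_{Tj}|\le C\tau_k^{-3/2}\Pi_k(\ell)$.

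Now $D_{ij}\le4(u_i-u_j)\sum_{j\le k<i}r_k^2$. By (4.5) and (4.6), the terms with $j>0$ contribute at least $-C(\epsilon+\tau_*^{-1/2})\Sigma$.

For $j=0$ we have $|m_{i0}|\le C\Pi_0(u_i)$. Lemma 4.1 and (3.4) give

$$D_{i0}\le\min\{Cu_ir_0,\ 2d_0\}^2\le C(u_ir_0)^{2p}d_0^{2-2p}.$$

Also $\sum_i\Pi_0(u_i)u_i^{2p}\le C$, whatever the value of $\tau_0$.

Combining Steps 3–5, we obtain

$$c\Sigma\le C(\epsilon+\tau_*^{-1/4})\Sigma+Cr_0^{2p}d_0^{2-2p}.$$

Choose $\epsilon$ and $\tau_*$ so that the first term on the right is at most $c\Sigma/2$. Since $\Sigma\ge(\tau_*+4)^{-p}r_t^2$, this proves (4.1). □

### 4.2 The correction with projection

We use the Efron–Stein inequality [5, Theorem 3.1] in the following form. Let $F$ be a vector-valued function of finitely many independent Bernoulli variables with parameters $p_k$. Let $\Delta_kF$ be the change of $F$ when the $k$th variable is switched. Then

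$$\mathbb E\|F-\mathbb EF\|^2\le\sum_kp_k(1-p_k)\,\mathbb E\|\Delta_kF\|^2.$$

**Theorem 4.2** *For correction (II), $r_t\le Cd_0(t+1)^{-\delta^2/200}$.*

**Proof:** For $k<0$ set $w^k=\hat w^k=w^0$, $v_k=0$, $q_k=0$ and $s_k=1$. By (3.4), inequality (3.3) then holds with an error of at most $Cd_0^2$ when an index is negative.

Let $L=5/\delta$. Mark each integer $k\le t$ independently with probability $s_k/L$. Let $k(1)>k(2)>\cdots$ be the marked integers, and put $k(0)=t+1$. We have

$$\Pr[k(n)=k]=(s_k/L)\Pr[k(n)\le k<k(n-1)].$$

Hence every bounded sequence $a_k$ satisfies

$$\mathbb E[a_{k(n-1)}-a_{k(n)}]=L\,\mathbb E\nabla a_{k(n)}.\tag{4.7}$$

Let $z_n$ and $V_n$ be the mean and variance of $w^{k(n)}$. Put $\bar v=\mathbb Ev_{k(n)}$ and $\bar q_n=\mathbb Eq_{k(n)}$. Applying (4.7) to $w^k$ and to $\|w^k-z_n\|^2$ gives

$$V_n-V_{n-1}=L^2\|\bar v\|^2+2L\,\mathbb E\langle v_{k(n)},\bar w^{k(n)}-z_n\rangle.$$

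Average (3.3) over two independent copies of $k(n)$, and use $\|\mathbb E\hat w^{k(n)}-z_n\|\le3\sqrt{\bar q_n}$. With $\varepsilon_n=Cd_0^2\Pr[k(n)<0]$, this yields

$$V_n-V_{n-1}\ge L^2\|\bar v\|^2-6L\|\bar v\|\sqrt{\bar q_n}+2L\delta\bar q_n-\varepsilon_n\ge\bar q_n-\varepsilon_n.\tag{4.8}$$

Removing one of the first $n$ marks changes $k(n)$ to $k(n+1)$, and removing a later mark has no effect. The Efron–Stein inequality therefore gives $V_n\le n\,\mathbb E\|w^{k(n)}-w^{k(n+1)}\|^2$.

Condition on $k(n)=j$, and put $a_k=\sum_{k\le i<j}s_i\|v_i\|$. Since $a_k^2-a_{k+1}^2\le2a_ks_k\|v_k\|$, the conditional form of (4.7) gives

$$\mathbb Ea_{k(n+1)}^2\le2L\,\mathbb E\big[a_{k(n+1)}\|v_{k(n+1)}\|\big].$$

By the Cauchy–Schwarz inequality, $V_n\le4L^2n\,\bar q_{n+1}$. Together with (4.8), we obtain

$$V_{n+1}\ge\Big(1+\frac{\delta^2}{100n}\Big)V_n-\varepsilon_{n+1},\qquad V_1\ge cr_t^2-\varepsilon_1,\qquad V_n\le d_0^2.$$

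For $n\le ct$ with $c$ small, Chernoff's bound shows that $\varepsilon_n/d_0^2$ is exponentially small in $t$. Iterating up to $n=\lfloor ct\rfloor$ proves the assertion for large $t$. For bounded $t$ it follows from (3.4). □

## 5 Worst-case examples

We prescribe a trajectory and then find operators that generate it. Its main part is a travelling wave whose speed increases with time. Such a wave alone violates monotonicity. We compensate with rapidly oscillating pulses, whose size is limited by the formula for the optimal step.

### 5.1 Patterns

In this section norms are Euclidean, $Jw=(0,0,x+y)$ and $\varphi(e)=\|e\|^2+\langle e,Je\rangle$. Fix $s\in(0,\Gamma)$ and put $\zeta=1-s/2$.

A *pattern* consists of vectors $w_k=(x_k,y_k,\lambda_k)$ and $e_k$ in $(\mathbb R^N)^3$ such that $\tilde w_k=w_k-e_k$ satisfies $e_k^\lambda=\tilde x_k+\tilde y_k$. Each coordinate must be of one of two kinds.

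- A *free* coordinate satisfies $w_{k+1}=w_k-se_k$.
- A *clipped* coordinate belongs to $x$ and is allowed only for (II). It satisfies $x_k>0$, $\tilde x_k>0$ and $x_{k+1}=(1-\sigma)x_k+\sigma\max\{0,\ x_k-se_k^x/\sigma\}$.

Put $\hat w_k=\tilde w_k-Je_k$. Add an index $*$ with $w_*=e_*=0$, and define

$$c_{ij}=\langle e_i-e_j,\hat w_i-\hat w_j\rangle.$$

The quantities $c_{ij}$, $\|e_k\|^2$ and $\varphi(e_k)$ are additive under direct sums of patterns.

Any sequence $z_k$ gives a free *simple pattern*, with $x_k=-y_k=z_k/\sqrt2$ and $\lambda_k=0$. With $v_k=(z_k-z_{k+1})/s$ and $\bar z_k=(z_k+z_{k+1})/2$, it satisfies

$$\varphi(e_k)=\|e_k\|^2=\|v_k\|^2,\qquad c_{ij}=\langle v_i-v_j,\bar z_i-\bar z_j\rangle-\zeta\|v_i-v_j\|^2.\tag{5.1}$$

**Lemma 5.1** *Suppose that a pattern satisfies $\varphi(e_k)=(s/\Gamma)\|e_k\|^2>0$ for $0\le k\le t$, and $c_{ij}>0$ for all distinct $i,j\in\{0,\dots,t,*\}$. Then $\mathcal R(t)\ge\|e_t\|/\|w_0\|$, for every $\mu$ and $\theta$.*

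**Proof:** Take $n=m=l=2N$, $A=H=I$, $B=\begin{pmatrix}0&I\\I&0\end{pmatrix}$ and $R=S=\varepsilon I$. Then $G$ is diagonal, and $G\to I$ as $\varepsilon\to0$.

Write $u_k=(x_k,y_k)$. Let $u^*$ vanish in the clipped coordinates and equal a large constant in the others. Set $b=(A+B)u^*$. Start both primal blocks at $u^*+u_0$, and start the multiplier at $(\lambda_0,\lambda_0)$.

At step $k$, prescribe the predictor of each block to be its current value minus $(e_k^x,e_k^y)$. Define $\nu_k$ by (3.2), put $Q(\hat w^k)=G(w^k-\tilde w^k)+\nu_k$, and compute everything else by Algorithm 2.1. The two blocks remain equal, and the multiplier keeps the form $(\lambda,\lambda)$. The prescribed value of $Q$ determines a common value $F_k$ of $f$ and $g$ at the predictor $\tilde u^k$. Put $\tilde u^{*}=u^*$ and $F_*=0$.

Let $\varepsilon\to0$. By induction over the finitely many steps, $\nu_k\to0$, $\Gamma\alpha_k\to s$, and the run converges to two translated copies of the pattern. The projection is inactive in the free coordinates because $u^*$ is large there. In the limit $F_k=(\hat\lambda_k+e_k^x,\hat\lambda_k+e_k^y)$, so

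$$(F_i-F_j)^\top(\tilde u^i-\tilde u^j)\to c_{ij}>0.$$

For small $\varepsilon$, and then small $\eta>0$, the finite map $\tilde u^i\mapsto\tilde u^i-\eta F_i$ is therefore nonexpansive. By Kirszbraun's theorem [11], a nonexpansive map on a subset of Euclidean space extends to a nonexpansive map $\mathcal N$ on the whole space. The operator $f=g=(I-\mathcal N)/\eta$ is Lipschitz and monotone. It generates the prescribed run, and $(u^*,u^*,0)$ solves SVI. Letting $\varepsilon\to0$ proves the lemma. □

**Lemma 5.2** *Let $2-\sqrt2<s_0<2$. There is $\vartheta\in(0,1]$ such that, for every $s\in[s_0,2)$, some finitely supported free pattern on $\mathbb Z$ satisfies*

$$\sum_k\|e_k\|^2=1,\qquad \varpi:=\sum_k\langle e_k,\hat w_k\rangle=\frac s2-\sum_k\varphi(e_k)>0,\qquad \sum_kc_{k+\ell,k}\ge2\vartheta\varpi\quad(\ell\ne0).$$

**Proof:** Take $N=1$, and let $x_k=y_k$ be the $n$th difference of a unit impulse. This determines $\tilde x_k=\tilde y_k$, whose sum is zero. Hence $\lambda_{k+1}=\lambda_k-2s\tilde x_k$ has a finitely supported solution.

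Pass to Fourier transforms, so that the shift is multiplication by $e^{i\omega}$. Then $e=(1-e^{i\omega})w/s$, and so $\operatorname{Re}\langle e,w\rangle=\frac s2\|e\|^2$. This gives the identity for $\varpi$.

With $d=(1-e^{i\omega})/s$, we also have $e=(d,d,2(1-d))x$ and $\operatorname{Re}d=\frac s2|d|^2$. Consequently

$$\operatorname{Re}\langle e,\hat w\rangle=\zeta\big[(4s-2)|d|^2-4\big]|x|^2=4\zeta\,\Omega(\omega)|x|^2,\qquad \Omega(\omega)=\frac{2s-1}{s^2}(1-\cos\omega)-1.$$

By Parseval's identity,

$$\sum_kc_{k+\ell,k}=\frac{4\zeta}\pi\int_0^{2\pi}(1-\cos\ell\omega)\,\Omega(\omega)\,|1-e^{i\omega}|^{2n}\,d\omega.$$

Uniformly in $s\in[s_0,2]$, the function $\Omega$ is bounded, and it has a positive lower bound on some interval $|\omega-\pi|\le2\omega_0<\pi$. The integral of $1-\cos\ell\omega$ over $|\omega-\pi|\le\omega_0$ has a positive lower bound independent of $\ell\ne0$. The integral in the last display is thus at least

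$$c\big(2\cos(\omega_0/2)\big)^{2n}-C(2\cos\omega_0)^{2n}.$$

Fix $n$ so that this is positive. All the sums then lie between $c\zeta$ and $C\zeta$, uniformly in $s$ and $\ell$. For large $|\ell|$ they equal $2\sum_k\langle e_k,\hat w_k\rangle$. Normalizing the pattern completes the proof. □

We call this pattern the *pulse*. For $p\in(0,1)$ and $\kappa>0$, put

$$\varrho_k=\big(\varrho_*^2+2\kappa s(t-k)\big)^{1/2},\qquad K_k=\varrho_k^{2p-2},\qquad K_*=0.$$

From now on, $o(1)$ refers to $\varrho_*\to\infty$. It is uniform in $t$ and in the indices, with all other parameters fixed. Note that $K_k$ increases with $k$, and that $K_{k+1}/K_k=1+o(1)$.

**Lemma 5.3** *Let $s\in[s_0,\Gamma)$. Suppose that for all $t$ and all large $\varrho_*$ there is a pattern with $\|w_0\|\le C\varrho_0^p$ and*

$$\|e_k\|^2=(P_0+o(1))K_k,\qquad \varphi(e_k)-\tfrac s2\|e_k\|^2=(P+o(1))K_k,$$

$$c_{ij}\ge-(P_1+o(1))(K_i+K_j)\quad\text{for all } i,j.$$

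*Suppose also that the last inequality holds with $P_2\ge0$ in place of $P_1$ when $|i-j|$ is bounded. Put*

$$\delta'=\frac s\Gamma-\frac s2,\qquad P'=\frac{\varpi(P-\delta'P_0)}{\varpi+\delta'}.$$

*If $P'>\max\{P_1,P_2/\vartheta\}$, then $\mathcal R(t)\ge c(t+1)^{-p/2}$ for some $c>0$ and all $t$.*

**Proof:** Let $\eta>0$ be small, and put $a=(P-\delta'P_0+\eta)/(\varpi+\delta')$, so that $a\varpi>P'$. For each integer $j$, add a copy of the pulse delayed by $j$ and multiplied by $\sqrt{aK_j}$. Only the finitely many copies that meet $\{0,\dots,t\}$ are needed.

If $|i-j|$ exceeds the width of the pulse, or $j=*$, these copies add $(a\varpi+o(1))(K_i+K_j)$ to $c_{ij}$. For the other pairs $i\ne j$, Lemma 5.2 shows that they add at least $(\vartheta a\varpi-o(1))(K_i+K_j)$. The sum of the patterns therefore satisfies

$$c_{ij}\ge c_0(K_i+K_j),\qquad \varphi(e_k)-(s/\Gamma)\|e_k\|^2=-(\eta+o(1))K_k$$

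for large $\varrho_*$, where $c_0>0$ does not depend on $\eta$.

Now add a simple pattern with $z_0=0$ and mutually orthogonal $v_k$. By (5.1) it raises $\varphi(e_k)-(s/\Gamma)\|e_k\|^2$ by $(1-s/\Gamma)\|v_k\|^2$. Choose $\|v_k\|$ so that the total is exactly zero. Direct calculation shows that $c_{ij}$ decreases by at most

$$\|v_i\|^2+\|v_j\|^2=\frac{\eta+o(1)}{1-s/\Gamma}(K_i+K_j).$$

Fix $\eta$ small and then $\varrho_*$ large. Lemma 5.1 applies, with $\|e_t\|\ge c\varrho_*^{p-1}$ and $\|w_0\|\le C(t+1)^{p/2}$. □

### 5.2 A travelling wave

For $\psi\in C_c^\infty(\mathbb R)$ define

$$\Psi(h)=\int\psi(a)\psi(a+h)\,da,\qquad \Phi=\Psi(0)-\Psi,\qquad \mathcal L_p(h)=p\Phi(h)-\tfrac h2\Phi'(h).$$

For real $k$, let $Z(k)=\varrho_k^p\,\psi(\cdot-\varrho_k)\in L^2(\mathbb R)$, and put $z_k=Z(k-\frac12)$. Only finitely many vectors of $L^2$ will be used, so we may identify their span with some $\mathbb R^d$. Write $h=\varrho_i-\varrho_j$, with $h=\infty$ if $j=*$.

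**Lemma 5.4** *We have $v_k=-\kappa\varrho_k^{p-1}\psi'(\cdot-\varrho_k)+o(\sqrt{K_k})$ and*

$$\begin{aligned}\langle v_i-v_j,\bar z_i-\bar z_j\rangle&=\kappa\big[\mathcal L_p(h)+o(1)\big](K_i+K_j),\\ \|v_i-v_j\|^2&=\kappa^2\big[\Phi''(0)-\Phi''(h)+o(1)\big](K_i+K_j).\end{aligned}$$

**Proof:** Since $d\varrho_k/dk=-\kappa s/\varrho_k$, the $n$th derivative of $Z$ has norm $O(\varrho_k^{p-n})$. Hence

$$v_k=-Z'(k)/s+O(\varrho_k^{p-3}),\qquad \bar z_k=Z(k)+O(\varrho_k^{p-2}).$$

This proves the formula for $v_k$. For bounded $h$, it also gives

$$\langle v_i,\bar z_j\rangle=\kappa(\varrho_i\varrho_j)^p\Big[\frac{p\Psi(h)}{\varrho_i^2}+\frac{\Psi'(h)}{\varrho_i}\Big]+o(K_i).$$

As $\Psi'$ is odd, we obtain

$$\langle v_i,\bar z_j\rangle+\langle v_j,\bar z_i\rangle=\kappa\big[2p\Psi(h)-h\Psi'(h)+o(1)\big]K_i.$$

Similarly, $\langle v_i,v_j\rangle=\kappa^2[\Phi''(h)+o(1)]K_i$. For large $|h|$ the supports are disjoint, and the mixed products vanish. The assertions follow. □

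**Theorem 5.1** *For either correction, the bound $\mathcal R(t)\ge c(t+1)^{-p/2}$ holds for some $c>0$ in each of the following cases:*

*(i) $\Gamma>2-\sqrt2$, with a suitable $p<1$;*

*(ii) $p\in(1/2,1)$ is given, and $\Gamma$ is sufficiently close to $2$.*

**Proof:** Fix $s\in(2-\sqrt2,\Gamma)$, taking $s=1$ in case (ii). Apply Lemma 5.3 to the simple pattern of the wave. By (5.1) and Lemma 5.4, we may take

$$P_0=\kappa^2\Phi''(0),\qquad P=\zeta P_0,\qquad P_1=P-\kappa\inf_h\big[\mathcal L_p+\kappa\zeta\Phi''\big],\qquad P_2=0.$$

Moreover, $P'=(1-\eta)P$, where

$$1-\eta=\frac{\varpi(1-s/\Gamma)}{\zeta(\varpi+\delta')}\in(0,1).$$

The number $\eta$ does not depend on $\psi$ or $\kappa$, and $\eta\to0$ as $\Gamma\to2$ with $s$ fixed. It suffices to find $\psi$ and $\kappa'=\kappa\zeta>0$ such that

$$\inf_h\big[\mathcal L_p(h)+\kappa'\big(\Phi''(h)-\eta\Phi''(0)\big)\big]>0.\tag{5.2}$$

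We may use any $\psi\in H^1(\mathbb R)$ for which $\psi$ and $\psi'$ decay exponentially. Indeed, cutting off and mollifying approximates $\Phi$, $h\Phi'$ and $\Phi''$ uniformly.

(i) Take a Gaussian $\psi$ with $\Psi(h)=e^{-h^2}$. Then $\mathcal L_1(h)=1-(1+h^2)e^{-h^2}$ is nonnegative, and it is bounded away from zero outside each neighbourhood of $0$. Near $0$ we have $\Phi''>\eta\Phi''(0)$. Thus (5.2) holds for $p=1$ and small $\kappa'$. By continuity it holds for some $p<1$.

(ii) Take $\psi(a)$ proportional to $(e^{-a}-e^{-\Lambda a})\mathbf 1_{a>0}$, normalized so that $\Psi(h)=e^{-|h|}-e^{-\Lambda|h|}/\Lambda$. With $\kappa'=1/\Lambda$,

$$\mathcal L_p(h)+\kappa'\Phi''(h)\ge(p-\tfrac12)(1-e^{-|h|})+e^{-\Lambda|h|}-2/\Lambda.$$

For large $\Lambda$, the right side is at least $1/\Lambda$. To see this, use the second term when $|h|\le(\log\Lambda)/(2\Lambda)$, and the first term otherwise. Hence (5.2) holds for small $\eta$. □

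### 5.3 The effect of the projection

Clipping allows $e_k^x$ to have a nonzero time average while $x_k$ stays small. Through $Je_k$, this average displaces $\hat\lambda_k$ in a direction that we can prescribe.

**Theorem 5.2** *Let $p\in(0,1)$. For correction (II) with $\Gamma$ sufficiently close to $2$, there is $c>0$ such that $\mathcal R(t)\ge c(t+1)^{-p/2}$ for all $t$, $\mu$ and $\theta$.*

**Proof:** *Step 1: the displacement.* Take an even, nonnegative, nonzero $\psi\in C_c^\infty$. At every zero of $\Psi$ we have $\Psi'=0$, and so $\mathcal L_p=p\Psi(0)$. By compactness, $\inf(\mathcal L_p+\Lambda_1\Psi)>0$ for large $\Lambda_1$.

Let $\psi_\Lambda=\psi(\cdot/\Lambda)/\Lambda$. Define $\psi_1\in C_c^\infty$ by $\psi_1'=\Lambda_1(\psi-\psi_\Lambda)$, and put $\Theta=\psi*\psi_1'$. This function is even and equals $\Lambda_1\Psi+O(1/\Lambda)$ uniformly. For large $\Lambda$,

$$c_0:=\inf_h\big(\mathcal L_p(h)+\Theta(h)\big)>0.$$

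In particular, $\Theta(0)>0$.

Let $\kappa\ge4$ and $s=2-2/\kappa$, so that $\zeta=1/\kappa$. Assume $\Gamma>s$; then $\sigma>3/4$. Put

$$\xi_k=\varrho_k^{p-1}\psi_1(\cdot-\varrho_k)-\zeta v_k.$$

Lemma 5.4 and integration by parts give

$$\|\xi_k\|^2=\big(\|\psi_1+\psi'\|^2+o(1)\big)K_k,\qquad \langle v_k,\xi_k+\zeta v_k\rangle=(\kappa\Theta(0)+o(1))K_k,$$

$$\big\langle v_i-v_j,\ (z_i-v_i-\xi_i)-(z_j-v_j-\xi_j)\big\rangle=\kappa\big[\mathcal L_p(h)+\Theta(h)-\Theta(0)+o(1)\big](K_i+K_j).\tag{5.3}$$

*Step 2: the clipped coordinates.* In coordinates on $\mathbb R^d$, let $\check\xi_k=4\sqrt6\,(\xi_k^+,\xi_k^-)\in\mathbb R^{2d}_+$, where $\xi^\pm$ are the positive and negative parts. Choose $a_{-1}=a_0>0$ within distance $\varrho_0^{-2}$ of $\check\xi_0$, and put $a_{k+1}=(a_k+\check\xi_{k+1})/2$. Then

$$a_k>0,\qquad a_{k+1}\ge a_k/2,\qquad a_k=\check\xi_k+o(\sqrt{K_k}).$$

The vector $x_k$ has three blocks in $\mathbb R^{2d}$, indexed by $j=0,1,2$. In block $j$, with congruences modulo $3$, set

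$$x_k=\begin{cases}(1-\sigma)a_{k-1},&k+j\equiv1,\\ a_k,&\text{otherwise},\end{cases}\qquad e_k^x=\frac{x_k-x_{k+1}}s+\frac{a_k}4\mathbf 1_{k+j\equiv0}.$$

If $k+j\equiv0$, then $x_k-se_k^x/\sigma<0$ and $\tilde x_k=(3/4-\sigma/s)a_k>0$. Otherwise $x_{k+1}\ge(1-\sigma)x_k$ and $\tilde x_k=(1-1/s)x_k+x_{k+1}/s>0$. In both cases the rule for clipped coordinates holds.

Up to errors $o(\sqrt{K_k})$, block $j$ satisfies $e_k^x=E_{k+j}\check\xi_k$ and $\tilde x_k=X_{k+j}\check\xi_k$. Here $E$ and $X$ are $3$-periodic scalar sequences bounded by an absolute constant, and $E_0+E_1+E_2=1/4$.

*Step 3: the free coordinates.* Let $Uz=6^{-1/2}(z,-z;\,z,-z;\,z,-z)$, which is an isometry. Put

$$\lambda_k=Uz_k,\qquad e_k^\lambda=Uv_k,\qquad \tilde y_k=Uv_k-\tilde x_k,\qquad y_{k+1}=(1-s)y_k+s\tilde y_k.$$

This defines a pattern once $y_0$ is chosen. Let $Y$ be the $3$-periodic solution of $Y_{k+1}=(1-s)Y_k-sX_k$. It is bounded by an absolute constant, because $1-(1-s)^3\ge1$. The sequence $E'=Y+X$ has sum zero over a period.

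Choose $y_0=Uv_0+(Y_j\check\xi_0)_j$. Since $|1-s|<1$ and $K_k$ increases, we get

$$y_k=Uv_k+(Y_{k+j}\check\xi_k)_j+o(\sqrt{K_k}).$$

Thus block $j$ of $e_k^y$ is $E'_{k+j}\check\xi_k+o(\sqrt{K_k})$. Summing over the three blocks gives

$$U^\top e_k^x=\xi_k+o(\sqrt{K_k}),\qquad U^\top e_k^y=o(\sqrt{K_k}).\tag{5.4}$$

*Step 4: the estimates.* By (5.4), for some $c_1\ge0$ bounded by an absolute constant,

$$\|e_k\|^2=\|v_k\|^2+c_1\|\xi_k\|^2+o(K_k),\qquad \langle e_k,Je_k\rangle=\langle v_k,\xi_k\rangle+o(K_k).$$

Hence the numbers in Lemma 5.3 satisfy $P\ge\kappa\Theta(0)$ and $P_0\le C\kappa^2$.

Since $\hat\lambda_k=\lambda_k-e_k^\lambda-e_k^x-e_k^y$, the multiplier part of $c_{ij}$ equals the left side of (5.3), up to $o(K_i+K_j)$. By (5.4), the $x$ and $y$ parts are bounded in absolute value by $(C_1+o(1))(K_i+K_j)$. The constant $C_1$ does not depend on $\kappa$ or $\sigma$. When $|i-j|$ is bounded, $h=o(1)$. We may therefore take

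$$P_1=\kappa(\Theta(0)-c_0)+C_1,\qquad P_2=C_1.$$

Let $\vartheta$ correspond to $s_0=3/2$. Fix $\kappa$ so large that $C_1<\kappa\min\{c_0,\vartheta\Theta(0)\}$. Then $\max\{P_1,P_2/\vartheta\}<\kappa\Theta(0)$. With $\kappa$ fixed, $\delta'\to0$ and $\liminf P'\ge\kappa\Theta(0)$ as $\Gamma\to2$. Since $\|w_0\|\le C\varrho_0^p$, Lemma 5.3 completes the proof. □

## 6 Conclusions

For the parallel LQP alternating direction method with the optimal step size, the infimum of the last-iterate exponent over the relaxation factors is $1/4$ without projection and $0$ with projection. No choice of the weights of the two descent directions changes the second value. For every total relaxation factor above $2-\sqrt2$, the worst-case last iterate is polynomially slower than that of the unprojected correction with a small constant step.

These results concern the iterate available after a prescribed number of steps. By (3.4), the smallest residual seen so far is always $O(t^{-1/2})$, so an implementation with a fixed budget should retain the corresponding predictor.

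We have not found the exact exponent for a fixed relaxation factor. Our lower bounds also leave open the cases of gradient operators, fixed dimension and large proximal matrices.
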